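# Multiplier Bootstrap for Empirical Processes: The Exact Worst-Case Rate under Every Uniform Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants, the worst-case error of the multiplier bootstrap (MB) for the law of an empirical process, in the Wasserstein distance for the supremum norm. The data are i.i.d., the class is countable with uniform covering numbers bounded by an arbitrary function $\lambda$, and the envelope and the multipliers have $2+\delta$ moments. First, we bound the error by an explicit functional of $\lambda$ and $n$. Second, we show that no estimator has a smaller worst-case rate. Last, we obtain a necessary and sufficient condition on $\lambda$ for uniform consistency of the MB. It is strictly weaker than Pollard's entropy condition.

JEL classification: C01, C15

Keywords: Empirical Process, Multiplier Bootstrap, Uniform Entropy, Minimax Rate.

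## 1 Introduction

The multiplier bootstrap (MB) approximates the law of an empirical process by attaching independent random weights to its centered summands; see Section 2.9 of van der Vaart and Wellner (1996, VW). Hsu (2016, Theorem 2.1) shows that it remains valid when the data distribution changes with the sample size, as is needed for local power and uniform size. His conditions are manageability in the sense of Pollard (1990), $2+\delta$ moments for the envelope and the multipliers, and convergence of the covariance kernels. Kosorok (2003) and Belloni et al. (2017) prove related limit theorems. These results do not say how large the bootstrap error is, whether another method could do better, or whether the entropy integral has to be finite.

We answer these three questions for i.i.d. rows and countable classes, under the same moment conditions. Let $\lambda(x)$ bound the uniform covering number at relative radius $x$, let $s=2+4/\delta$, and put

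$$
r_n=\Big(\int_0^1\min\Big\{1,\frac{\lambda(x)}{n}\Big\}\,s x^{s-1}dx\Big)^{1/s}+\int_0^1\sqrt{\min\Big\{n,\ \log_+\frac{\lambda(x)}{n}\Big\}}\;dx. \tag{1.1}
$$

First, the expected Wasserstein distance between the bootstrap law and the true law of the whole process is at most a constant times $r_n$. The constant does not depend on $\lambda$, and no integrability of $\lambda$ is required. Second, for every $\lambda$ there is a class on which no estimator improves on $r_n$ uniformly over distributions. Last, the MB is uniformly consistent over all such classes exactly when the second integral in (1.1) tends to zero. This can happen for classes that are not Donsker.

The closest bootstrap result is that of Cattaneo, Masini and Underwood (2026, Theorem 5.7). For $\lambda(x)=(A/x)^v$ and a sub-Weibull envelope, they obtain the coupling rate $n^{-1/(4+2v)}$, up to logarithms, for multipliers that match third moments. Without this matching their rate is $n^{-1/(6+2v)}$. They allow non-identically distributed data. In the i.i.d. case, (1.1) gives $n^{-1/v}$ whenever $v>s$, with no logarithm and no third-moment matching.

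Chernozhukov, Chetverikov and Kato (2016) give bootstrap rates for the supremum of the process, whereas we treat its entire law. Our paper is also related to Gaussian couplings. Berthet and Mason (2006) obtain the rate $n^{-1/(2+5v)}$, up to logarithms, for bounded VC-type classes. Rio (1994) and Cattaneo and Yu (2024) obtain faster rates under geometric conditions, and Beck (1985) gives lower bounds for balls.

The proof borrows several ideas. Replacing $\log\lambda$ by $\log(\lambda/n)$ is the gain found in discrepancy theory by Spencer (1985) and Matoušek (1995). We use a martingale embedding, as in Eldan, Mikulincer and Zhai (2020), and choose the Gaussian increments adaptively so that large errors move slowly. This follows the random walk of Lovett and Meka (2015), with a regularized maximum like that of Pesenti and Vladu (2023). The halving arguments go back to Komlós, Major and Tusnády (1975). The main new estimate is Lemma A.2, which controls the cost of the adaptive choice uniformly.

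Section 2 states the upper bound. Section 3 gives the lower bound, the consistency criterion and examples. Section 4 concludes, and the Appendix contains the proofs.

## 2 Empirical Processes and the Multiplier Bootstrap

Let $\mathcal Q=\{q(\cdot,t):t\in\mathcal T\}$ be a class of measurable real functions on a space $\mathcal W$. Write $Pf=\int f\,dP$ and $\bar q_n(t)=n^{-1}\sum_i q(W_i,t)$. The empirical and simulated processes are

$$
\widehat\Phi_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(q(W_i,t)-Pq(\cdot,t)\big),\qquad 
\widehat\Phi^u_n(t)=\frac1{\sqrt n}\sum_{i=1}^nU_i\big(q(W_i,t)-\bar q_n(t)\big).
$$

Let $L_{n,P}$ be the law of $\widehat\Phi_n$ and $L^u_n$ the law of $\widehat\Phi_n^u$ given the data. Let $\Phi_P$ be the centered Gaussian process with the covariance of $\widehat\Phi_n$, and $L_P$ its law.

For laws on $\mathbb R^{\mathcal T}$, define

$$
d_W(L,L')=\inf\Big\{E\sup_{t\in\mathcal T}|X(t)-Y(t)|:\ X\sim L,\ Y\sim L'\Big\}.
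$$

Let $d_{BL}(L,L')$ be the supremum of $|Lf-L'f|$ over measurable $f$ that are bounded by one and 1-Lipschitz for the supremum norm. Then $d_{BL}\le d_W$. Throughout, $\delta>0$, $p=2+\delta$ and $1/s=1/2-1/p$.

**Assumption 2.1**

*(i) $W_1,\dots,W_n$ are i.i.d. with law $P$, and $n\ge2$.*

*(ii) $\mathcal T$ is countable, and $|q(w,t)|\le Q(w)$ for a finite measurable function $Q$.*

*(iii) $\lambda:(0,1]\to[1,\infty)$ is nonincreasing. For every finitely supported probability measure $\mu$ and every $x\in(0,1]$, the class $\mathcal Q$ is covered by at most $\lambda(x)$ closed $L_2(\mu)$-balls of radius $x\|Q\|_{L_2(\mu)}$.*

*(iv) $\|Q\|_p=(PQ^p)^{1/p}<\infty$.*

**Assumption 2.2** *The $U_i$ are i.i.d. and independent of the data, with $EU=0$, $EU^2=1$ and $\|U\|_p<\infty$.*

Let $\bar r_n$ be defined as in (1.1), with the second integrand replaced by $\sqrt{\log_+(\lambda(x)/n)}$.

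**Theorem 2.1** *Under Assumptions 2.1 and 2.2, there is a constant $C$ depending only on $\delta$ such that*

$$
E\,d_W(L_n^u,L_{n,P})\le C\,\|Q\|_p\|U\|_p\,r_n. \tag{2.1}
$$

*If also $\int_0^1\sqrt{\log\lambda(x)}\,dx<\infty$, then*

$$
d_W(L_{n,P},L_P)\le C\|Q\|_p\,\bar r_n,\qquad E\,d_W(L^u_n,L_P)\le C\|Q\|_p\|U\|_p\,\bar r_n. \tag{2.2}
$$

**Remarks:**

1. The bounds hold for each $n$, so $P$, $\mathcal Q$ and the law of $U$ may all change with $n$. The covariance kernels need not converge.

2. Assumption 2.1(iii) with a finite integral is Pollard's entropy condition, which Hsu (2016, Remark 4) uses to verify manageability. It implies $\bar r_n\to0$ by dominated convergence. Suppose also that $P_nQ^p$ is bounded and the covariance kernels converge uniformly. Then $\Phi_{P_n}$ converges weakly, by Dudley's bound, and (2.2) gives both conclusions of Hsu's theorem. Manageability itself concerns only the $n$ sample points, and we do not treat that formally weaker condition.

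3. The first term of $r_n$ reflects observations with a large envelope. The second reflects the scales at which the class has more than $n$ distinguishable members.

## 3 Optimality and the Exact Entropy Condition

An estimator is any measurable map $\widehat L$ from samples to laws on $\mathbb R^{\mathcal T}$.

**Theorem 3.1** *For every nonincreasing $\lambda:(0,1]\to[1,\infty)$ there is a class satisfying Assumption 2.1(ii)–(iii) such that, for all $n\ge2$ and all estimators $\widehat L$,*

$$
\sup_{P:\,PQ^p\le1}E\,d_W(\widehat L,L_{n,P})\ge c\,r_n,\qquad 
\sup_{P:\,PQ^p\le1}E\,d_{BL}(\widehat L,L_{n,P})\ge c\min\{1,r_n\}.
$$

*Here $c>0$ depends only on $\delta$.*

Thus every fixed multiplier law satisfying Assumption 2.2 attains the minimax rate. The first term of (1.1) always tends to zero, so the two theorems give the following criterion.

**Corollary 3.1** *Fix $\lambda$, $\delta$ and a multiplier law satisfying Assumption 2.2. Then $E\,d_{BL}(L^u_n,L_{n,P_n})\to0$ for every class satisfying Assumption 2.1(ii)–(iii) and every sequence $P_n$ with $\sup_nP_nQ^p<\infty$ if and only if*

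$$
\int_0^1\sqrt{\min\{n,\log_+(\lambda(x)/n)\}}\;dx\to0. \tag{3.1}
$$

*If (3.1) fails, no estimator has this property.*

**Example 3.1** For VC-type classes, $\lambda(x)=(A/x)^v$ with fixed $A\ge1$ and $v>0$. Then

$$
r_n\asymp\begin{cases}n^{-1/s}, & v<s,\\ (n^{-1}\log n)^{1/s}, & v=s,\\ n^{-1/v}, & v>s.\end{cases}
$$

**Example 3.2** If $\log\lambda(x)=\log^b(1/x)$ with $b>1$, then

$$
r_n\asymp(\log n)^{(b-1)/(2b)}\exp\{-(\log n)^{1/b}\}.
$$

If $\log\lambda(x)=x^{-b}$ with $0<b<2$, then $r_n\asymp(\log n)^{1/2-1/b}$. Berthet and Mason (2006, Proposition 2) obtain the latter exponent for the Gaussian approximation of bounded classes under bracketing.

**Example 3.3** Let $b_1=1$, $b_{i+1}=\exp(b_i)$ and $x_i=1/(i\sqrt{b_i})$. Set $\log\lambda=b_i$ on $(x_{i+1},x_i]$. Pollard's integral diverges like $\sum 1/i$. However, the integral in (3.1) is at most

$$
\sum_{i:\,b_i>\log n}i^{-1}\min\{1,\sqrt{n/b_i}\}\to0,
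$$

so the MB is uniformly consistent.

A Gaussian limit need not exist. In the class of Theorem 3.1, let $P$ be the law of $(1,\xi)$, where $\xi$ is given by (B.2) below with depths $\lfloor b_i\rfloor$ and amplitudes $x_i$. The greedy argument used there gives $E\sup_t\Phi_P(t)\ge c\sum1/i=\infty$, so the class is not $P$-Donsker. This does not contradict Giné and Zinn (1990), whose necessity theorem concerns convergence of the bootstrap to a Gaussian limit.

## 4 Conclusion

For i.i.d. rows, countable classes and $2+\delta$ moments, (1.1) is the exact worst-case order of the MB error under every uniform entropy bound. It is also the minimax rate, and it yields the exact entropy condition for uniform consistency. The lower bound concerns the law of the whole process in the worst case. Particular statistics or distributions may admit faster rates.

## APPENDIX

Constants $c,C$ depend only on $\delta$. The $\varepsilon_i$ are independent fair signs, independent of everything else. We write $|x|$ for the Euclidean norm and $|A|_r$ for the Schatten $r$-norm. Fix

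$$
\nu=(2+s)/2\in(2,s),\qquad a=1/2-1/\nu>0.
$$

We use symmetrization, contraction, the sub-Gaussian maximal inequality and Dudley's bound as in VW, together with three published facts.

**(F1)** Let $X=\sum\varepsilon_ix_i$ be a finite sum in a normed space and $\sigma=\sup_{|c|\le1}\|\sum c_ix_i\|$. Then $\sigma^2\le E\|X\|^2\le C(E\|X\|)^2$ and $\Pr(\|X\|>2E\|X\|+y)\le2e^{-y^2/(8\sigma^2)}$ (Ledoux and Talagrand, 1991, Theorem 4.7).

**(F2)** Every real matrix $A$ factors as $XY$, where the columns of $Y$ have norm at most one and the rows of $X$ have norm at most $\max_{\mu,\mu'}|\mathrm{diag}(\mu)^{1/2}A\,\mathrm{diag}(\mu')^{1/2}|_1$. The maximum is over probability vectors (Lee, Shraibman and Špalek, 2008).

**(F3)** A subspace of $\mathbb R^{2m}$ of dimension at most $m$ meets at most half of the open orthants (Cover, 1965).

## A Auxiliary Lemmas

### A.1 Comparing two random halves of a sample

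For positive semidefinite matrices $K,\Sigma,\Sigma'$, let

$$
b_K(\Sigma,\Sigma')=\min\{E(X-Y)^\top K(X-Y):\ X\sim N(0,\Sigma),\ Y\sim N(0,\Sigma')\}.
$$

Only the joint covariance matters. Hence a jointly Gaussian pair attains the minimum, and $b_K$ is convex and subadditive in $(\Sigma,\Sigma')$. Couplings of linear images can be lifted, so $b_K(A\Sigma A^\top,A\Sigma'A^\top)=b_{A^\top KA}(\Sigma,\Sigma')$.

On $\mathbb R^N$, put $\mathcal E=\mathrm{diag}(\varepsilon_1,\dots,\varepsilon_N)$ and

$$
\mathcal C(K)=b_K\Big(\frac{I+\mathcal E}2,\frac{I-\mathcal E}2\Big),\quad M(K)=K(I+K)^{-1},\quad \psi(K)=|M(K)\,\mathcal E\,M(K)|_2 .
$$

**Lemma A.1** *For $K,K'\succeq0$,*

$$
\mathcal C(K)\le32\int_0^\infty\psi(K/y)^2dy,
$$

$$
\mathcal C(K+K')\le\mathcal C(K)+2\operatorname{tr}K',\qquad \psi(K+K')\le\psi(K)+2\sqrt{\operatorname{rank}K'}.
$$

**Proof:** Take an eigenbasis of $K$ with eigenvalues $k_1\ge\dots\ge k_N$. In this basis write $\mathcal E=A+A^\top$ with $A$ upper triangular. Then

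$$
|AK^{1/2}|_2^2\le\tfrac12\sum_{i,j}\min(k_i,k_j)\,\mathcal E_{ij}^2\le8\int_0^\infty\psi(K/y)^2dy,
$$

because $k_i/(k_i+y)\ge1/2$ for $y\le k_i$.

For $\eta>0$, let $S_\pm=K^{1/2}(I\pm\mathcal E)K^{1/2}/2+\eta I$. Choose $T\succ0$ with $TS_+T=S_-$, and couple $X\sim N(0,S_+)$ with $TX$. As in Fuchs and Caves (1995), use an orthonormal eigenbasis $(x_i)$ of $T$ and write $s_i^\pm=x_i^\top S_\pm x_i$. Then

$$
E|X-TX|^2=\sum_i\Big(\sqrt{s_i^+}-\sqrt{s_i^-}\Big)^2\le\sum_i\frac{4\langle K^{1/2}x_i,AK^{1/2}x_i\rangle^2}{|K^{1/2}x_i|^2+2\eta}\le4|AK^{1/2}|_2^2 .
$$

Letting $\eta\to0$ proves the first bound. The second holds because every coupling in the definition of $\mathcal C$ has $\mathrm{Cov}(X-Y)\preceq2I$. The third holds because $M(K+K')-M(K)$ is a contraction of rank at most $\operatorname{rank}K'$. □

**Lemma A.2** *Let $T\subset\mathbb R^N$ be finite and satisfy the following condition.*

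*(H) For every probability vector $\mu$ and every real $0<D\le N$, there is $T_D\subset T$ with at most $D$ members such that each $f\in T$ is within $L_2(\mu)$-distance $N^{-1/2}(N/D)^{1/\nu}$ of $T_D\cup\{0\}$.*

*For finitely many levels $l\ge1$, let $\mathcal H_l$ be a family of at most $N2^{l+1}$ vectors, called rows. Suppose that rows of level $1$ have the form $cf$ with $f\in T$ and $|c|\le1$. Suppose that rows of level $l\ge2$ have norm at most one and the form $c(f-f')$ with $f,f'\in T$ and $|c|\le2^l$.*

*There are a constant $\kappa\ge1$, depending only on $\nu$, and a function $\Lambda\ge0$ of the signs with $E\Lambda\le C$, such that*

$$
\mathcal C\Big(\sum_l\theta_l\sum_{h\in\mathcal H_l}\rho_hz_h\,hh^\top\Big)\le\Lambda+C\sum_l\frac{\theta_l}{N4^l}\sum_{h\in\mathcal H_l}z_h^{\kappa l}.
$$

*This holds simultaneously for all probability vectors $\theta$, all probability vectors $\rho$ on each $\mathcal H_l$, and all $z_h>0$.*

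**Proof:** *Step 1: smoothing matrices.* For $0<m\le N$ we construct $0\preceq R_m\preceq I$ such that

$$
\max_i(R_m)_{ii}\le Cm/N,\qquad |(I-R_m)h|\le C(N/m)^{1/\nu}\quad\text{for all rows }h. \tag{A.1}
$$

Take $T_m$ for the uniform measure. If it is empty, as it is for $m<1$, let $R_m=0$. Otherwise let $A$ have the members of $T_m$ as columns. By (H), the singular values $\sigma_k$ of each weighted matrix in (F2) satisfy $\sum_{k>D}\sigma_k^2\le N^{-1}(N/D)^{2/\nu}$. Hence $\sigma_k\le CN^{-a}k^{a-1}$ and $\sum_{k\le m}\sigma_k\le C(m/N)^a$.

By (F2), there is $K=XX^\top$ with $K_{ii}\le C(m/N)^{2a}$ and $ff^\top\preceq K$ for $f\in T_m$. Set $R_m=M((m/N)^{2/\nu}K)$. The diagonal bound follows, and $|(I-R_m)f|\le(N/m)^{1/\nu}$ on $T_m$. By (H), the second bound in (A.1) holds on $T$. It is trivial for rows of level at least two.

*Step 2: a uniform estimate for $\psi$.* Fix $0<d\le N$ and put $L=(N/d)^{a/6}$. Consider the at most $8NL$ rows with $2^l\le2L$. For weights $w\ge0$ on them, put $K_w=\sum w_hhh^\top$, and let

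$$
\Xi(d)=\sup\Big\{\psi(K_w)^2:\sum_h w_h\le d\Big\}.
$$

We prove in Steps 2–4 that

$$
E\,\Xi(d)\le CdL^{-a}. \tag{A.2}
$$

Let $S_k=I-R_{2^{-k}N/L}$, $S=S_0$ and $R=I-S$. Define the finite sum

$$
B=\tfrac12\sum_{k\ge0}(S_{k+1}-S_k)\,\mathcal E\,(S_{k+1}+S_k).
$$

Telescoping gives $\mathcal E=B+B^\top+S\mathcal ES$. By (A.1), the $k$th term of $Bh$ has root mean square norm at most $C(2^kL)^{-a}$. Thus $E|Bh|^2\le CL^{-2a}$, and likewise $E|R\mathcal ESh|^2\le CL^{-2a}$.

Call $h$ bad if $|Bh|$ or $|R\mathcal ESh|$ exceeds $L^{-a/2}$. By (F1), the expected number of bad rows is at most $CNL\exp(-cL^a)\le Cd/L$. By the rank bound in Lemma A.1, it suffices to consider $w$ supported on good rows.

For such $w$, put $M=M(K_w)$ and $Y=SM$. Since $M^2\preceq K_w$,

$$
\psi(K_w)\le2|BM|_2+|Y^\top\mathcal EY|_2,\qquad |BM|_2^2\le\sum_hw_h|Bh|^2\le dL^{-a}. \tag{A.3}
$$

*Step 3: discretization.* Put $\tilde K=SK_wS$ and $G_w=M(\tilde K)^{1/2}$. By (A.1),

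$$
|G_w|_4^4\le|G_w|_2^2\le\operatorname{tr}\tilde K\le CdL^{2/\nu}\le CdL. \tag{A.4}
$$

We have $YY^\top\preceq\tilde K$ and $YY^\top\preceq I$. Splitting a vector as $x=(I+\tilde K)^{-1}x+M(\tilde K)x$ and applying one bound to each part gives $YY^\top\preceq2G_w^2$. Hence $Y=\sqrt2\,G_wO$ for a contraction $O$.

Let $m_0=\lfloor dL^5\rfloor$. Let $\mathcal N$ consist of the weights of total mass at most $d$ whose entries are multiples of $d/m_0$, with $\mathcal N=\{0\}$ if $m_0=0$. Counting multisets gives $\log|\mathcal N|\le CdL^6$.

We use Maurey's sampling argument. In each of $m_0$ independent draws, select row $h$ with probability $w_h/d$, and no row otherwise. Give each selection weight $d/m_0$. As $|Sh|^4\le CL^2$, a variance computation yields $w'\in\mathcal N$, supported on good rows, with

$$
|S(K_w-K_{w'})S|_2^2\le CdL^{-3}.
$$

If $m_0=0$, this follows directly from (A.4).

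Write $G=G_{w'}$. The resolvent identity gives $|G_w^2-G^2|_2^2\le CdL^{-3}$. If $x$ is a unit eigenvector of $G_w-G$ with eigenvalue $y$, then

$$
|x^\top(G_w^2-G^2)x|=|y|\,x^\top(G_w+G)x\ge y^2.
$$

Therefore $|G_w-G|_4^4\le CdL^{-3}$. By (A.4), the quantity $\Delta=(|G_w|_4+|G|_4)|G_w-G|_4$ satisfies $\Delta^2\le Cd/L$.

*Step 4: large diagonal entries.* Let $\mathcal I=\{i:(G^2)_{ii}>L^{-7}\}$, so that $|\mathcal I|\le CdL^8$. Let $1_{\mathcal I}$ be the coordinate projection and $\mathcal E'=\mathcal E(I-1_{\mathcal I})$. Since $Y^\top=M-MR$,

$$
Y^\top\mathcal EG=Y^\top\mathcal E'G+M1_{\mathcal I}\mathcal EG-MR\mathcal EG+MR\mathcal E'G .
$$

Using $Y=\sqrt2G_wO$ and Hölder's inequality for Schatten norms, we obtain

$$
|Y^\top\mathcal EY|_2\le C\big(\Delta+|R\mathcal EG|_2+|M1_{\mathcal I}|_2+|G\mathcal E'G|_2+|R\mathcal E'G|_2\big). \tag{A.5}
$$

As $w'$ is supported on good rows, $|R\mathcal EG|_2^2\le\sum w'_h|R\mathcal ESh|^2\le dL^{-a}$.

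If $\mathcal I$ is nonempty, apply (H) to the uniform measure on $\mathcal I$ with $D=d/L$. Let $\Pi$ project onto the span of $1_{\mathcal I}T_D$. Since $(d/N)^{2a}=L^{-12}$,

$$
|M1_{\mathcal I}|_2^2\le D+\sum_hw_h|(1_{\mathcal I}-\Pi)h|^2\le\frac dL+CdL^2\frac{|\mathcal I|}N\Big(\frac{NL}d\Big)^{2/\nu}\le\frac{Cd}L .
$$

The last two terms of (A.5) depend on $w$ only through $w'\in\mathcal N$. For fixed $w'$ they are norms of Rademacher sums. Their second moments are at most $L^{-7}|G|_2^2\le CdL^{-6}$ and $CL^{-1}|G|_2^2\le CdL^{-2a}$, respectively. Both have $\sigma^2\le L^{-7}$ in (F1). Their expected squared maxima over $\mathcal N$ are therefore at most

$$
C\big(dL^{-2a}+L^{-7}\log|\mathcal N|\big)\le CdL^{-a}.
$$

With (A.3) and (A.5), this proves (A.2).

*Step 5: conclusion.* Put $w_h=\theta_l\rho_hz_h$ and $\zeta_h=z_h\min(1,2^l\theta_l)$. Since $w_h\le(\theta_l+2^{-l})\rho_h\zeta_h$, the rows with $\zeta_h\le y$ have total weight at most $2y$. Delete the rows with $l\ge2$ and $\zeta_h\le2$. By the trace bound in Lemma A.1, this costs at most $8$.

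Apply the integral bound of Lemma A.1 to the remaining matrix $K$. The range $y\le4/N$ contributes at most $C$, since $\psi^2\le N$. Let $\gamma=a^2/24$. For $y=4v/N$ with $v\ge1$, call a remaining row exceptional if $\max(\zeta_h,2^l)>2v^\gamma$.

The other rows have total weight at most $d=Nv^{\gamma-1}$ in $K/y$, and they satisfy $2^l\le2(N/d)^{a/6}$. Hence

$$
\psi(K/y)^2\le2\,\Xi(Nv^{\gamma-1})+8\,\#\{\text{exceptional rows}\}.
$$

By (A.2), the integral of the first term has expectation at most $C\int_1^\infty v^{-(1-\gamma)(1+a^2/6)}dv\le C$. This integral and the constants define $\Lambda$.

An exceptional row has $\zeta_h>2$, so $z_h>2$ and $2^l\theta_lz_h>1$. It is exceptional only while $v\le z_h^{l/\gamma}$. Its contribution is thus at most

$$
CN^{-1}z_h^{l/\gamma}\le C\theta_lN^{-1}4^{-l}z_h^{(4+1/\gamma)l}.
$$

Take $\kappa=4+1/\gamma$. □

### A.2 Layers and nets

For $k\ge0$, let $\omega_0(k)$ be the length of $\{x\in(0,1]:\lambda(x)\ge k\}$. By Fubini's theorem, $r_n=\mathcal R(\omega_0)$, where

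$$
\mathcal R(\omega)=\Big(\frac1n\int_0^n\omega(k)^sdk\Big)^{1/s}+\int_0^{\sqrt n}\omega(ne^{y^2})\,dy .
$$

In particular, $\omega_0(k)\le(n/k)^{1/s}r_n$ for $0<k\le n$. Taking $k=1$, and then summing over dyadic $k$, gives

$$
r_n\ge n^{-1/s},\qquad \int_0^1\sqrt{\log(2\lambda(x))}\,dx\le Cn^{1/s}\bar r_n. \tag{A.6}
$$

Put $\omega(k)=2\sup_{0<y\le1}y^{1/\nu}\omega_0(ky)$. Then $\omega$ is nonincreasing, $k^{1/\nu}\omega(k)$ is nondecreasing, and $\omega(k)\ge k^{-1/\nu}$ for $k\ge1$. For $b\ge2$, splitting the second integral at $y^2=2\log b$ gives

$$
\mathcal R(\omega_0(\cdot/b))\le Cb^{1/s}\sqrt{\log b}\;r_n.
$$

Since $\omega(k)\le2\sum_{i\ge0}2^{-i/\nu}\omega_0(k/2^{i+1})$ and $\nu<s$, it follows that $\mathcal R(\omega)\le Cr_n$.

Call a finite class $\mathcal F$ with envelope $F$ *admissible* if it contains an $x\|F\|_{L_2(\mu)}$-net with at most $\lambda(x)$ members, for every $x\in(0,1]$ and every finite measure $\mu$ with $F\in L_2(\mu)$. It then contains an $\omega(k)\|F\|_{L_2(\mu)}$-net with at most $k$ members, for each $k\ge1$.

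Let $\mathcal F$ be admissible, let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and normalize $\|F\|_p=1$. Let $2^{J-1}<n\le2^J$. After appending an independent uniform variable to break ties, partition the sample space into $A_0,\dots,A_J$ by decreasing values of $F$, with

$$
P(A_0)=2^{-J},\qquad P(A_j)=2^{j-1-J}\quad(1\le j\le J).
$$

For $j\ge1$, choose $F_j$ with $F\le F_j$ on $A_j$ and $F\ge F_j$ on $A_{j-1}$. Then $c_j=2^{(j-J)/p}F_j$ satisfies $\sum c_j^p\le4$. Layers with $F_j=0$ are ignored. Let $n_j$ be the number of observations in $A_j$, so that $En_j\le2^j$.

Let $\mathcal K=\{1,\dots,J\}\cup\{J+2^i:0\le i\le J\}$ and $k^*=J+2^J$. Write $k^-$ for the largest element of $\mathcal K$ not exceeding $k$. For $k\in\mathcal K$, take a net of at most $2^k$ members for the measure

$$
\sum_{1\le j\le k\wedge J}2^{-(k\wedge J-j)/s}F_j^{-2}P(\cdot\mid A_j).
$$

Under this measure $F$ has $L_2$-norm at most $C$. Let $\varphi_k$ be a nearest-point map that fixes the net.

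Set $\pi_{k^*+1}=\mathrm{id}$ and $\pi_k=\varphi_{k^-}\circ\pi_{k+1}$ for $1\le k\le k^*$. For $k\le k^*$, the map $\pi_k$ takes at most $2^k$ values and determines all coarser maps. For $k\ge2$, put $\eta_k=\omega(2^{(k-1)^-})$ if $k\in\mathcal K\cup\{k^*+1\}$. Otherwise put $\eta_k=0$; in that case $\pi_k=\pi_{k-1}$.

For $1\le j\le J$ and $l\ge1$ with $k=j+l\le k^*+1$, define

$$
\beta_{jl}=2^{j/2}F_j\,2^{(k\wedge J-j)/(2s)}\eta_k .
$$

By construction,

$$
nP\big[(\pi_kf-\pi_{k-1}f)^21_{A_j}\big]\le C\beta_{jl}^2,\qquad \beta_{jl}\ge2^{j/2}F_j\,\omega(2^{k-1})\ \text{ if }\beta_{jl}\ne0. \tag{A.7}
$$

Let $l_j=\lceil aj\rceil$. Then

$$
2^j\omega(2^{j+l_j})^2\ge2^{aj-1}\ge cj. \tag{A.8}
$$

Put $\tau_l=\big(l\sum_{j:\,l\le l_j}\beta_{jl}^2\big)^{1/2}$ and $\Theta_j=\sum_{l>l_j}\sqrt l\,\beta_{jl}$. We claim that

$$
\sum_l\tau_l+\sum_j\Theta_j\le C\sqrt n\,r_n. \tag{A.9}
$$

Monotonicity of $\omega$ gives

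$$
\Big(\sum_{2\le k\le J}2^{k-J}\eta_k^s\Big)^{1/s}+\sum_{k>J}\sqrt{k-J}\,\eta_k\le C\mathcal R(\omega)\le Cr_n. \tag{A.10}
$$

For $k\le J$, we have $\beta_{jl}=2^{J/2}2^{-l/(2s)}c_j2^{(k-J)/s}\eta_k$. By Hölder's inequality, these terms have $\ell_2$-norm over $j$ at most $C\sqrt n\,2^{-l/(2s)}r_n$. This bounds their contribution to both sums, because $l>l_j$ forces $j<l/a$.

For $k>J$, we have $\beta_{jl}\le C\sqrt n\,2^{-(J-j)/(2s)}\eta_k$ and $l\le(J-j+1)(k-J)$. Summing $\sqrt l\,\beta_{jl}$ over all such pairs proves (A.9).

**Lemma A.3** *For $1\le j\le J$ and $j+l_j\le k\le k^*$,*

$$
E\max_f\Big|\sum_i\varepsilon_i\,[(f-\pi_kf)1_{A_j}](Z_i)\Big|\le C\Theta_j.
$$

*Consequently, $E\max_f|\sum_i\varepsilon_i(f-\pi_{k^*}f)(Z_i)|\le C\sqrt n\,r_n$.*

**Proof:** Let $\mathcal G=\{(f-\pi_kf)1_{A_j}:f\in\mathcal F\}$, $\varrho=\sum_{l>l_j}\beta_{jl}$ and $k_0=(j+l_j)^-\le2j$. By (A.7), $nPg^2\le C\varrho^2$ on $\mathcal G$. The first nonzero term of $\varrho$ and (A.8) give

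$$
\varrho\ge2^{j/2}F_j\omega(2^{k_0})\ge cF_j\sqrt j.
$$

Write $|g|_Z^2=\sum_i g(Z_i)^2$. We first show that $E\max_{\mathcal G}|g|_Z\le C\varrho$, by the square root trick of Le Cam and of Giné and Zinn (1984). Let $Z'$ be an independent sample. The maximizer $g^*$ satisfies $E|g^*|_{Z'}\le C\varrho$. So it suffices to bound the expected maximum of $\big||g|_Z-|g|_{Z'}\big|$ over $g=(f-f')1_{A_j}$.

At expected cost $C\varrho$, replace $f$ and $f'$ by members of a net of size $2^{k_0}$ for the pooled observations in $A_j$. This net is unchanged by swapping $Z_i$ and $Z'_i$. After random swaps, each difference is at most

$$
\Big|\sum_i\varepsilon_i\big(g(Z_i)^2-g(Z_i')^2\big)\Big|\Big/\big(|g|_Z^2+|g|_{Z'}^2\big)^{1/2}.
$$

The coefficient vector has norm at most $2F_j$, so the expected maximum is at most $CF_j\sqrt{k_0}\le C\varrho$.

Now condition on the sample, and chain along empirical nets on $A_j$ of sizes $2^m$, for $m\in\mathcal K$ and $m\ge k_0$. Differences of points of the coarsest net contribute at most $C\sqrt j\,\varrho$ in expectation. The links contribute at most

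$$
C\sqrt{n_j}\,F_j\sum_{j+l_j<m\le k^*}\sqrt m\,\eta_m.
$$

By the Cauchy–Schwarz inequality, the final remainder is at most $n_jF_j\eta_{k^*+1}$. Each expectation is at most $C\Theta_j$, since $j\le l/a$ for $l>l_j$ and $2^j\le k^*+1-j$.

For the last assertion, sum over $j$ and use (A.9). The layer $A_0$ contributes at most $2nP[F1_{A_0}]\le2n^{1/p}\le2\sqrt n\,r_n$. □

### A.3 The adaptive coupling

**Lemma A.4** *Let $\mathcal F$ be admissible with $\|F\|_p<\infty$, and let $Z_1,\dots,Z_n$ be i.i.d. with law $P$. Let $L^\varepsilon$ be the law of $(n^{-1/2}\sum_i\varepsilon_if(Z_i))_{f\in\mathcal F}$ given the $Z_i$. Then*

$$
E\,d_W\big(L^\varepsilon,\ N(0,(Pff')_{f,f'})\big)\le C\|F\|_p\,\bar r_n .
$$

**Proof:** *Step 1: reduction to one unit of time.* Let $y$ be a measurable function with values in $[-1,1]$, and let $B_i$ be independent Brownian motions. Let $\Gamma_i(t)$ indicate that $y(Z_i)+B_i$ has stayed in $(-1,1)$ up to time $t$. Put $V_i=\int_0^1\Gamma_i\,dB_i$. We prove the bound with $V_i$ in place of $\varepsilon_i$ and with covariance $E[V_1^2f(Z_1)f'(Z_1)]$.

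This suffices. Represent $\varepsilon_i$ as the exit position of a Brownian motion from $(-1,1)$, and split it into its increments over $[k,k+1]$. For the $k$th increment, append the stopped position $y$ at time $k$ to $Z_i$, and use the admissible class $\{f\,1(|y|<1)\}$. Its envelope has $L_p$-norm at most $Ce^{-ck}\|F\|_p$.

By the Markov property, we can replace any finite number of increments, from last to first, by Gaussian vectors independent of the past. The errors are summable, and the variances of the increments add to one. Letting the number of increments grow proves the lemma.

*Step 2: the fine scales.* Normalize $\|F\|_p=1$ and use the construction of Section A.2. Put

$$
X(f,j)=\sum_iV_if(Z_i)1_{A_j}(Z_i),
$$

and let $Y$ be centered Gaussian with the covariance of $X$. For $x=X$ and for $x=Y$, we claim that

$$
E\max_f\Big|\sum_{j=0}^Jx(f,j)-\sum_{j=1}^Jx(\pi_{j+l_j}f,j)\Big|\le C\sqrt n\,\bar r_n. \tag{A.11}
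$$

Given the data, the $V_i$ are independent and centered, with $|V_i|\le2$ and variance at most one. For $X$, the claim follows from symmetrization, contraction, Lemma A.3 and the bound for $A_0$ in its proof.

For $Y$, the layer $A_0$ is handled by Dudley's bound, (A.6) and $\|F1_{A_0}\|_2\le n^{-1/s}$. The links from $\pi_{j+l_j}$ to $\pi_{k^*}$ contribute at most $C\sum_j\Theta_j$, by (A.7). Finally, $(f-\pi_{k^*}f)1_{A_0^c}$ has $L_2(P)$-norm at most $C\eta_{k^*+1}$. Dudley's bound and (A.10) bound its contribution by

$$
C\sqrt n\big(\eta_{k^*+1}\sqrt{\log 2n}+\bar r_n\big)\le C\sqrt n\,\bar r_n.
$$

*Step 3: the potential.* Call $(j,l)$ active if $l\le l_j$ and $\beta_{jl}>0$. For each $l$ with $\tau_l>0$ and each $h=(\sigma,f)\in\{\pm1\}\times\mathcal F$, put

$$
\ell_{lh}(x)=\sigma\sum_{j:\,(j,l)\text{ active}}\big[x(\pi_{j+l}f,j)-1(l\ge2)\,x(\pi_{j+l-1}f,j)\big].
$$

For active $(j,l)$, partition the indices $h$ into cells according to $(\sigma,\pi_{j+l}f)$. There are at most $2^{j+l+1}$ cells. Let $\mu_{jl}$ be a measure that gives each cell mass $2^{-j}4^{-l}$.

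Let $\alpha^0$ be the uniform probability on the indices. For $t\in[0,J]$, define

$$
\alpha_l(t)=\alpha^0+\sum_{j:\,(j,l)\text{ active}}\frac{l\beta_{jl}^2}{\tau_l^2}\min\{1,(j-t)_+\}\,\mu_{jl},
$$

$$
\Psi(t,x)=\sum_l\tau_l\min_{b>\max_h\ell_{lh}(x)/\tau_l}\Big\{b+\frac1{2\kappa l}\sum_h\alpha_{lh}(t)\Big(b-\frac{\ell_{lh}(x)}{\tau_l}\Big)^{-2\kappa l}\Big\}.
$$

Each $\alpha_l(t)$ has mass at most two. Hence

$$
\Psi(0,0)\le2\sum_l\tau_l,\qquad \Psi(J,x)\ge\max_f\Big|\sum_{j=1}^Jx(\pi_{j+l_j}f,j)\Big|. \tag{A.12}
$$

At the minimizer for level $l$, put $z_h=(b-\ell_{lh}(x)/\tau_l)^{-1}$. The first-order condition says that $\rho_h=\alpha_{lh}z_h^{2\kappa l+1}$ is a probability vector. In particular, $z_h$ is bounded in $(t,x)$.

The function $\Psi$ is convex in $x$. By the implicit function theorem, it is smooth on each strip $j-1\le t\le j$. Its Hessian is dominated by the Hessian computed with the minimizers held fixed. Thus $\partial_t\Psi$ and $\nabla^2\Psi$ are bounded.

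Fix such a strip, and let $x$ vanish on the layers above $j$. Then $z_h$ is constant on cells at every active level. From now on $h$ denotes a cell, and $\rho_h$ its total mass. Sum over the active levels, and define

$$
v_j=\sum_l\frac{l\beta_{jl}^2}{\tau_l},\qquad \theta_l=\frac{l\beta_{jl}^2}{\tau_lv_j}.
$$

Note that $\sum_jv_j=\sum_l\tau_l$. On the coordinates of layer $j$, differentiation gives $\nabla^2\Psi\preceq3\kappa v_jH$ and $\partial_t\Psi=-v_j\mathcal D$, where

$$
H=\sum_l\theta_l\sum_h\rho_hz_h\frac{\ell_{lh}\ell_{lh}^\top}{\beta_{jl}^2},\qquad \mathcal D=\sum_l\frac{\theta_l}{2^j4^l}\sum_h\frac{z_h^{2\kappa l}}{2\kappa l}.
$$

*Step 4: the drift.* For $t\in[j-1,j]$, let

$$
\phi_i=\Gamma_i(t-j+1)\,1_{A_j}(Z_i)\,(f(Z_i))_{f\in\mathcal F},\qquad \widehat\Sigma_t=\sum_i\phi_i\phi_i^\top,\qquad\Sigma_t=E\widehat\Sigma_t.
$$

We show that

$$
E\sup_{\rho,z}\Big[\tfrac32\kappa\,b_H(\widehat\Sigma_t,\Sigma_t)-\mathcal D\Big]\le C. \tag{A.13}
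$$

By convexity, we may replace $\Sigma_t$ by an independent copy of $\widehat\Sigma_t$. Swap the paired summands at random and use subadditivity. This bounds the left side by

$$
E\sup_{\rho,z}\big[3\kappa\,b_H(\Sigma_+,\Sigma_-)-\mathcal D\big],\qquad \Sigma_\pm=\sum_{i:\,\varepsilon_i=\pm1}\phi_i\phi_i^\top.
$$

Condition on everything except the signs. Let $N=\max(n_j,2^j)$. Let $\mathbf f\in\mathbb R^N$ list the values $\phi_i(f)$ for $Z_i\in A_j$, padded with zeros. The set

$$
T=\big\{\mathbf f/(\sqrt NF_j\,\omega(2^j)):f\in\mathcal F\big\}
$$

satisfies (H), because $\omega(D)\le(N/D)^{1/\nu}\omega(2^j)$ for $D\le N$.

Let $\chi\ge1$ be the least number such that $N\le\chi^22^j$ and $\sum_i\ell_{lh}(\phi_i)^2\le\chi^2\beta_{jl}^2$ for all cells at active levels $l\ge2$. Unconditionally, each sum has independent terms in $[0,4F_j^2]$ and mean at most $C\beta_{jl}^2$. By (A.7) and (A.8), $\beta_{jl}^2\ge cjF_j^2$. So the sum exceeds $y\beta_{jl}^2$ with probability at most $e^{-cyj}$ for $y\ge C$. There are at most $4^{j+1}$ cells, and $n_j$ is binomial. Hence $E\chi^4\le C$.

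By (A.7), the vectors $(\ell_{lh}(\phi_i))_i/(\chi\beta_{jl})$ are rows of the kind allowed in Lemma A.2. That lemma gives

$$
b_H(\Sigma_+,\Sigma_-)\le\chi^2\Big(\Lambda+C\sum_l\frac{\theta_l}{2^j4^l}\sum_hz_h^{\kappa l}\Big).
$$

For each cell, use $C\chi^2y-y^2/(2\kappa l)\le C'l\chi^4$ with $y=z_h^{\kappa l}$. The supremum is then at most $C\chi^2\Lambda+C\chi^4\sum_l\theta_l\,l2^{-l}$. The conditional mean of $\Lambda$ is at most $C$, so (A.13) follows.

*Step 5: the coupling.* Reveal all $Z_i$ at time zero. Run the Brownian motions of layer $j$ during $[j-1,j]$. This gives a martingale $X_t$ with covariance rate $\widehat\Sigma_t$, which ends at the layers $j\ge1$ of $X$.

Take a finite time grid containing $0,1,\dots,J$, and let $t_-$ be the last grid point before $t$. Using auxiliary Brownian motions, construct a martingale $Y_t$ with covariance rate $\Sigma_t$, one grid interval at a time. With $D_t=X_t-Y_t$, choose the cross-covariance rate measurably so that it attains

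$$
b_{\nabla^2\Psi(t,D_{t_-})}(\widehat\Sigma_t,\Sigma_t).
$$

The bracket of $Y$ is deterministic. By Lévy's characterization, $Y_J$ has the required Gaussian law and is independent of the data.

Apply Itô's formula to $\Psi(t,D_t)$. The derivatives in the drift are bounded and continuous, and the covariance rates are bounded independently of the grid. So replacing $D_t$ by $D_{t_-}$ in the drift costs $o(1)$ as the mesh tends to zero. By (A.12), (A.13) and (A.9),

$$
E\Psi(J,D_J)\le2\sum_l\tau_l+C\sum_jv_j+o(1)\le C\sqrt n\,r_n+o(1).
$$

Add an independent Gaussian layer $0$. Combining this bound with (A.11) and (A.12) completes the proof. □

## B Proof for Main Results

**Proof of Theorem 2.1:** The couplings of two laws on $\mathbb R^{\mathcal T}$ form a compact set. Hence $d_W$ is the increasing limit of the distances between finite-dimensional marginals. By monotone convergence and scaling, we may take $\mathcal T$ finite and $\|Q\|_p=1$.

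The class $\mathcal Q$ is admissible with envelope $2Q$. Indeed, centers can be moved into the class by doubling the radius, and finitely many second moments can be reproduced by a finitely supported measure. Put $\tilde q=q-Pq$. The following classes are also admissible:

- $\{\tilde q(w,t)\}$, with envelope $4(Q+1)$, using nets for $\mu+P$ when $\mu$ is a probability;
- $\{v\tilde q(w,t)\}$, with envelope $4|v|(Q+1)$, by reweighting the measure;
- $\{(q(w,t)-q(w',t))/\sqrt2\}$, with envelope $2Q(w)+2Q(w')$, using the sum of the marginals.

*Step 1: the empirical process.* Swapping $W_i$ and $W_{n+i}$ at random shows that

$$
\widehat\Phi_n\overset d=\frac1{\sqrt2}\Big(\widehat\Phi_{2n}+\frac1{\sqrt n}\sum_{i\le n}\varepsilon_i\frac{q(W_i,\cdot)-q(W_{n+i},\cdot)}{\sqrt2}\Big).
$$

By Lemma A.4, the second term can be replaced by an independent copy of $\Phi_P$ at cost $C\bar r_n$. So $\Delta_n=d_W(L_{n,P},L_P)$ satisfies

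$$
\Delta_n\le2^{-1/2}\Delta_{2n}+C\bar r_n.
$$

The sequence $\Delta_n$ is bounded because $\mathcal T$ is finite, and $\bar r_n$ is nonincreasing. Iteration gives $\Delta_n\le C\bar r_n$.

*Step 2: the multiplier process.* Let $U^{(k)}$ be $2^{-k/2}$ times a sum of $2^k$ independent copies of $U$. By the Marcinkiewicz–Zygmund inequality, $\|U^{(k)}\|_p\le C\|U\|_p$. Let $\Delta^{(k)}$ be the expected distance between $L_P$ and the conditional law of $n^{-1/2}\sum_iU_i^{(k)}\tilde q(W_i,\cdot)$.

For independent copies $V,V'$ of $U^{(k)}$, put $V^\pm=(V\pm V')/\sqrt2$. Then

$$
U^{(k)}\overset d=(V^++\varepsilon V^-)/\sqrt2,\qquad V^+\overset d=U^{(k+1)},\qquad E(V^-)^2=1.
$$

Condition on all $(W_i,V_i^+,V_i^-)$, and apply Lemma A.4 with $Z_i=(V_i^-,W_i)$. This gives

$$
\Delta^{(k)}\le2^{-1/2}\Delta^{(k+1)}+C\|U\|_p\bar r_n.
$$

The $\Delta^{(k)}$ are bounded, so $\Delta^{(0)}\le C\|U\|_p\bar r_n$. This proves (2.2) with $\widetilde\Phi_n^u=n^{-1/2}\sum_iU_i\tilde q(W_i,\cdot)$ in place of $\widehat\Phi^u_n$.

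*Step 3: truncating the entropy.* Apply Lemma A.3 to the functions $(1+|U|)\tilde q(W,t)$ of $Z=(U,W)$. It gives a nonrandom map $\pi:\mathcal T\to\mathcal T$ with at most $2^{k^*}\le2n4^n$ values. By symmetrization and contraction,

$$
E\max_t|X(t)-X(\pi t)|\le C\|U\|_p\,r_n\qquad\text{for }X=\widehat\Phi_n\text{ and }X=\widetilde\Phi^u_n .
$$

The subclass indexed by $\pi(\mathcal T)$ has entropy bound $\min\{\lambda,2n4^n\}$. For this bound, $\bar r_n$ is at most $C$ times the original $r_n$. Apply Steps 1 and 2 to the subclass and use the triangle inequality. This proves (2.1) for $\widetilde\Phi_n^u$.

*Step 4: centering.* Step 3, Dudley's bound and (A.6) for the subclass give $E\max_t|\widehat\Phi_n(t)|\le C\|U\|_pn^{1/s}r_n$. Moreover,

$$
\widehat\Phi_n^u-\widetilde\Phi^u_n=-\Big(\frac1n\sum_iU_i\Big)\widehat\Phi_n.
$$

By independence, the expected supremum of this difference is at most $C\|U\|_pn^{1/s-1/2}r_n$. Since $s>2$ and $r_n\le\bar r_n$, the theorem follows. □

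**Proof of Theorem 3.1:** *The class.* Let $\mathcal T$ be the set of binary sequences with finitely many ones. Let $\mathcal X$ consist of the functions $\xi:\mathcal T\to[-1,1]$ such that, for every $j\ge0$,

$$
|\xi(t)-\xi(t')|\le\omega_0(2^{j+1})\quad\text{whenever $t$ and $t'$ share their first $j$ digits.}
$$

On the standard Borel space $\mathcal W=\mathbb R\times\mathcal X$, put $q((v,\xi),t)=v\xi(t)$ and $Q=|v|$. If $2^j\le\lambda(x)<2^{j+1}$, then $\omega_0(2^{j+1})\le x$. The $2^j$ cylinders of depth $j$ therefore give the cover required by Assumption 2.1(iii).

*A reduction.* We choose independent random atoms $(v_k,\xi_k)$, $0\le k<2n$, with $\sum|v_k|^p\le2n$. Let $P$ select a label $k$ uniformly and return $(\pm v_k,\xi_k)$ with a fair sign. Call $k$ missed if it is not selected in the sample.

Obtain $P'$ by redrawing the missed atoms independently. The sample has the same joint law with $P'$ as with $P$. By the triangle inequality, twice the maximal risk of any estimator is at least the expected distance between $L_{n,P}$ and $L_{n,P'}$, in either metric.

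The law $L_{n,P'}$ is carried by the span $V'$ of the $2n$ functions $v'_k\xi'_k$. A fresh sample from $P$, with signed label counts $m_k$, has an empirical process that is equal modulo $V'$ to

$$
X=n^{-1/2}\sum_{k\text{ missed}}m_kv_k\xi_k .
$$

Testing with the supremum distance to $V'$, or its minimum with one, it suffices to find a law for the atoms such that

$$
\Pr\big(\operatorname{dist}(X,V')\ge cr_n\big)\ge c. \tag{B.1}
$$

Call $k$ useful if it is missed and occurs exactly once in the fresh sample. This has probability at least $1/8$. Let $r_n'$ be the first term of (1.1).

*The first term.* Let $\chi_k$ be the Walsh functions, ordered so that $\chi_0=1$ and $\chi_k$ depends on the first $j$ digits when $k<2^j$. Put $a_k=\omega_0(2k)/2$ and $\xi_k=a_k\chi_k\in\mathcal X$.

Choose $\bar v_k\ge0$ with $\sum\bar v_k^p=2n$ to give equality in Hölder's inequality. Then $y_k=n^{-1/2}\bar v_ka_k$ satisfies

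$$
|y|=n^{-1/2}(2n)^{1/p}\Big(\sum_ka_k^s\Big)^{1/s}\ge c\,r_n'.
$$

Let $v_k$ be $0$ or $\bar v_k$ with equal probabilities. For $y_k>0$, let $I_k$ indicate that $k$ is useful, $v_k=\bar v_k$ and $v_k'=0$. Then $EI_k\ge1/32$.

By orthogonality, $\operatorname{dist}(X,V')^2\ge\sum y_k^2I_k$. This sum is at most $|y|^2$ and has mean at least $|y|^2/32$. Hence (B.1) holds with $r_n'$ in place of $r_n$.

*The second term.* Attach independent signs $\varepsilon(\cdot)$ to all finite binary words. Take increasing depths $k_i$ and nonincreasing amplitudes $0\le x_i\le\omega_0(2^{k_i})$. The function

$$
\xi(t)=\frac12\sum_i(x_i-x_{i+1})\,\varepsilon(t_1,\dots,t_{k_i}) \tag{B.2}
$$

belongs to $\mathcal X$, by telescoping.

Choose $j_0$ with $C_0n\le2^{j_0}<2C_0n$, for a large constant $C_0$. With $J=\lceil\log_2n\rceil$, take $k_i=j_0+2^{i+1}-1$ and $x_i=\omega_0(2^{k_i})$ for $0\le i\le J$, and set $x_{J+1}=0$. Let $v_k=1$, and let the $\xi_k$ be independent copies of (B.2).

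The number of useful labels is at most $n$ and has mean at least $n/4$. So it is at least $n/8$ with probability at least $1/8$. On this event, condition on all labels, the $m_k$ and $V'$. The restrictions of $X$ to the $2^{j_0}$ cylinders of depth $j_0$ are then i.i.d. Rademacher sums.

Within one cylinder, choose a path greedily. At depth $k_i$, select the largest of $2^{2^i}$ independent copies of $n^{-1/2}\sum_{k\text{ missed}}m_k\varepsilon_k$. Since $2^i\le2n$, contraction and the standard lower bound for binomial tails show that this maximum has mean at least $c2^{i/2}$. After summation by parts, the expected supremum on the cylinder is at least $c\,r_n''$, where

$$
r_n''=\sum_{i=0}^J2^{i/2}x_i.
$$

By (F1) and the Paley–Zygmund inequality, each cylinder has $\sup|X|\ge c\,r_n''$ with probability at least $c$. If $C_0$ is large, at least $4n$ cylinders have this property with probability at least $1/2$.

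Select $4n$ such cylinders and a maximizing point in each, using only $|X|$. The signs of $X$ at these points are independent and fair. By (F3), with probability at least $1/2$ no member of $V'$ has all these signs. In that case $\operatorname{dist}(X,V')\ge c\,r_n''$. Thus (B.1) also holds with $r_n''$ in place of $r_n$.

Finally, $ne^{y^2}\ge2^{k_i}$ whenever $y^2\ge C2^i$. Hence

$$
\int_0^{\sqrt n}\omega_0(ne^{y^2})\,dy\le C\omega_0(n)+Cr_n''\le C(r_n'+r_n'').
$$

One of the two constructions therefore satisfies (B.1). □
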